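# A Short Derivation of the Peak Age of Information Distribution for the M/M/1 – M/D/1 and M/M/1 – M/M/1 Tandems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Peak Age of Information (PAoI) measures how stale a monitor's knowledge becomes just before it is refreshed. Chiariotti, Vikhrova, Soret and Popovski found its steady-state distribution for two stable First Come First Serve (FCFS) queues in tandem. Their model has Poisson arrivals, infinite buffers and independent service times, which are exponential at the first node and either constant or exponential at the second. We give a short proof of their result, based on the independence of the minimum and the difference of two independent exponential variables. With constant service at the second node, the density follows from one elementary integral. With exponential service, the PAoI is a mixture of five sums of five independent exponential variables, for all stable rates. We also recover the distributions conditioned on where the packet waits, and correct some misprints.

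**Index Terms:** Age of Information, Peak Age of Information, edge computing, tandem queues.

## I. Introduction

A monitor that tracks a remote process needs recent data. The Age of Information (AoI) [2] is the time since the newest delivered update was generated, and the Peak AoI (PAoI) [3] is its value just before a delivery. In edge computing, an update is first transmitted and then processed, so it crosses two queues. Reliability requirements concern the tail of the PAoI, which makes its whole distribution relevant.

Chiariotti, Vikhrova, Soret and Popovski [1] derived the steady-state Probability Density Function (PDF) of the PAoI for the stable FCFS tandems $M/M/1$ – $M/D/1$ and $M/M/1$ – $M/M/1$. They start from the PAoI as the sum of an interarrival time and a system time. These are dependent, and the conditioning variables have to be integrated out one after another. Each tandem requires four such calculations, according to where the packet waits, and equal service rates need a further treatment.

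We cut the PAoI at another instant, namely when the *previous* packet leaves the first node. Once we know whether the new packet waits at that node, the two pieces are independent. Under the assumptions of [1], restated in Sec. III, our contributions are as follows:

- We prove one decomposition of the PAoI that serves both tandems (Theorem 1). The same argument identifies the steady state, so the theorems of Burke and Reich are not needed as inputs.
- For the $M/M/1$ – $M/D/1$ tandem, we obtain all four conditional PDFs together, as explicit finite sums (Theorem 2).
- For the $M/M/1$ – $M/M/1$ tandem, we identify the distribution without evaluating any integral (Theorem 3). The argument includes equal rates, as well as the cases $|\mu_1-\mu_2|=\lambda$ that [1] leaves out.

Sec. II reviews earlier work, and Sec. III gives the model and the decomposition. Secs. IV and V treat the two tandems. Sec. VI compares the formulas with those of [1], and Sec. VII concludes.

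## II. Related work

The model, the extended waiting times and the four cases used below are those of [1]. Other work on non-preemptive tandems includes the average AoI with infinite buffers [4] and the average PAoI without buffers [5]. Matyushenko and Samouylov [6] study the transform of the PAoI in a two-node network with general distributions. We have not seen their full text, so our comparison is with [1].

Several of our ingredients come from the analysis of other systems. Costa, Codreanu and Ephremides [3] obtain PAoI distributions for single queues with small buffers by conditioning on whether a departure leaves the queue empty. The single-queue version of our identity (2) appears in Inoue et al. [7, eq. (31)] and in [1, eq. (14)]. Following the age from the generation of one packet to the delivery of the next is also the basis of the absorbing Markov chain method [8].

The independence properties of tandem queues go back to Burke [9] and Reich [10]. The one-step form that we prove is known in last-passage percolation: see Balázs, Cator and Seppäläinen [11, Lemma 4.1] and Fan and Seppäläinen [12, Appendix B]. Lemma 1 is a textbook fact. Lemma 2 consists of the Pollaczek–Khinchine transform and Erlang's formula [13], and we prove it for completeness. What we add is the observation that the variables used to prove Burke's property also split the tandem PAoI into independent parts.

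## III. System model

Packets are generated by a Poisson process of rate $\lambda>0$ and pass through two single-server FCFS queues with infinite buffers. Service times are independent of each other and of the arrivals. At node 1 they are exponential with rate $\mu_1>\lambda$. At node 2 they have a common law with mean less than $1/\lambda$. This law is a constant $D>0$ in Sec. IV and is exponential with rate $\mu_2$ in Sec. V.

We write $\alpha_j=\mu_j-\lambda$ and $[x]^+=\max(x,0)$. The symbol $E_a$ denotes an exponential variable of rate $a$, and different occurrences of it are independent.

Consider two consecutive packets, called *old* and *new*, with the notation of Table I.

**Table I. Notation at node $j=1,2$.**

| Symbol | Meaning |
|---|---|
| $T_j$, $T_j'$ | System times of the old and the new packet |
| $Y_j$ | Time between the arrivals of the two packets |
| $S_j$ | Service time of the new packet |
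| $\Omega_j=T_j-Y_j$ | Extended waiting time of the new packet |

The variables $Y_1,S_1,S_2$ are independent of each other and of $(T_1,T_2)$. At node $j$, the new packet waits for a time $[\Omega_j]^+$, and the server is idle for a time $[-\Omega_j]^+$ between the two packets. Hence

$$
T_j'=S_j+[\Omega_j]^+,\qquad Y_2=S_1+[-\Omega_1]^+. \tag{1}
$$

The PAoI $\Delta$ runs from the generation of the old packet to the delivery of the new one. The old packet reaches node 2 after a time $T_1$. The new packet starts service there as soon as it has arrived and the old one has left. Therefore

$$
\Delta=T_1+\max(Y_2,T_2)+S_2. \tag{2}
$$

As in [1], we distinguish four cases:

$$
\begin{aligned}
\mathcal A&=\{\Omega_1>0,\ \Omega_2>0\}, &\mathcal B&=\{\Omega_1>0,\ \Omega_2\le0\},\\
\mathcal C&=\{\Omega_1\le0,\ \Omega_2>0\}, &\mathcal D&=\{\Omega_1\le0,\ \Omega_2\le0\}.
\end{aligned}
$$

For each case $\mathcal X$ we find its probability $p(\mathcal X)$ and the weighted PDF $q_{\mathcal X}=p(\mathcal X)\,p_{\Delta|\mathcal X}$. The PDF of the PAoI is then

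$$
p_\Delta=q_{\mathcal A}+q_{\mathcal B}+q_{\mathcal C}+q_{\mathcal D}.
$$

The only queueing result that we quote is the one that gives "steady state" its meaning [14]. For FCFS single-server queues in series, with independent i.i.d. sequences of interarrival and service times and all loads below 1, the Markov chain of system times of successive packets has exactly one stationary law. We use this for one and for two queues.

In particular, let $F$ be the stationary Cumulative Distribution Function (CDF) of the system time when node 2 is fed directly by the Poisson source. It is characterized by

$$
T\overset{d}{=}S_2+[T-E_\lambda]^+,\qquad T\sim F, \tag{3}
$$

with independent variables on the right.

**Lemma 1.** *Let $U\sim E_a$ and $V\sim E_b$ be independent. Then $\min(U,V)\sim E_{a+b}$ is independent of $U-V$, and $\Pr(U>V)=b/(a+b)$. Given $U>V$, we have $U-V\sim E_a$. Given $U\le V$, we have $V-U\sim E_b$.*

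*Proof.* The substitution $(u,v)=(m+[z]^+,\,m+[-z]^+)$ preserves area. The minimum and the difference therefore have the product density $ab\,e^{-(a+b)m}\,e^{-a[z]^+-b[-z]^+}$ on $m>0$, $z\in\mathbb R$. ∎

**Theorem 1.** *In the steady state of the model above, $T_1\sim E_{\alpha_1}$, and $Y_2\sim E_\lambda$ is independent of $T_2\sim F$. Given either event in the following table, the four variables $T_1,Y_2,T_2,S_2$ in (2) are independent. The last two keep their laws, and the first two have the laws shown.*

| Event | Probability | $T_1$ | $Y_2$ |
|---|---|---|---|
| $\Omega_1>0$ | $\lambda/\mu_1$ | $E_{\mu_1}+E_{\alpha_1}$ | $E_{\mu_1}$ |
| $\Omega_1\le0$ | $\alpha_1/\mu_1$ | $E_{\mu_1}$ | $E_\lambda+E_{\mu_1}$ |

*Proof.* Start from independent $T_1\sim E_{\alpha_1}$ and $T_2\sim F$, and put $M=\min(T_1,Y_1)$. By Lemma 1, the variables $M,\Omega_1,S_1,T_2,S_2$ are independent, and $M\sim E_{\mu_1}$ has the same law as $S_1$. Moreover,

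$$
\begin{aligned}
(T_1,Y_1)&=\big(M+[\Omega_1]^+,\ M+[-\Omega_1]^+\big),\\
(T_1',Y_2)&=\big(S_1+[\Omega_1]^+,\ S_1+[-\Omega_1]^+\big).
\end{aligned} \tag{4}
$$

The two pairs thus have the same law. It follows that $T_1'\sim E_{\alpha_1}$, $Y_2\sim E_\lambda$, $T_2$ and $S_2$ are independent. By (3), $T_2'=S_2+[T_2-Y_2]^+$ has CDF $F$, and it is independent of $T_1'$. Our starting law is therefore the stationary one.

By (4), the pair $(T_1,Y_2)$ equals $(M+\Omega_1,\,S_1)$ if $\Omega_1>0$, and $(M,\,S_1-\Omega_1)$ otherwise. Conditioning on the sign of $\Omega_1$ keeps the five variables independent and changes only the law of $\Omega_1$. Lemma 1 now gives the table. ∎

## IV. PAoI distribution for the M/M/1 – M/D/1 tandem

In this section $S_2=D$ with $0<\lambda D<1$, and we abbreviate $\mu=\mu_1$ and $\alpha=\alpha_1$. Put $x_k=x-(k+1)D$. Sums over $k$ run over the finitely many integers $k\ge0$ with $x_k\ge0$, and $0^0=1$.

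**Lemma 2.** *The transform $\phi(s)=\mathbb E[e^{-sT_2}]$, $s>0$, and the CDF of $T_2$ are*

$$
\phi(s)=\frac{(1-\lambda D)\,s}{(s-\lambda)e^{sD}+\lambda},\qquad
F(x)=(1-\lambda D)\sum_k\frac{(-\lambda x_k)^k}{k!}\,e^{\lambda x_k}. \tag{5}
$$

*Proof.* For fixed $t\ge0$ we have $(s-\lambda)\,\mathbb E[e^{-s[t-E_\lambda]^+}]=se^{-\lambda t}-\lambda e^{-st}$. Hence (3) gives

$$
\big((s-\lambda)e^{sD}+\lambda\big)\phi(s)=s\,\phi(\lambda).
$$

Dividing by $s$ and letting $s\downarrow0$ yields $\phi(\lambda)=1-\lambda D$, which proves the first formula. For $s>2\lambda$, the Laplace transform of $F$ is therefore the geometric series

$$
\frac{\phi(s)}s=(1-\lambda D)\sum_{n=0}^\infty\frac{(-\lambda)^n e^{-(n+1)sD}}{(s-\lambda)^{n+1}}.
$$

Term by term, this is the transform of the sum in (5). The interchange is valid because each term has constant sign and the series converges absolutely. Both functions are right-continuous, so they coincide. ∎

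**Definition 1.** For real $c$ and $x\ge0$, let

$$
I_c(x)=\int_0^x e^{cv}F(v)\,dv,\qquad
J_c(x)=\int_{[0,x]}e^{cv}\,dF(v)=e^{cx}F(x)-c\,I_c(x).
$$

The last equality is integration by parts, and it includes the atom of $F$ at $D$. By (5), both functions are explicit finite sums:

$$
I_c(x)=(1-\lambda D)\sum_k(-\lambda)^k e^{c(k+1)D}R_k(c+\lambda,x_k), \tag{6}
$$

where

$$
R_k(b,t)=\int_0^t\frac{u^k}{k!}e^{bu}\,du=
\begin{cases}
\dfrac{1-e^{bt}\sum_{j=0}^k(-bt)^j/j!}{(-b)^{k+1}}, & b\ne0,\\[2ex]
\dfrac{t^{k+1}}{(k+1)!}, & b=0.
\end{cases}
$$

**Theorem 2.** *Consider the $M/M/1$ – $M/D/1$ tandem in steady state, with $\lambda<\mu$ and $0<\lambda D<1$. The weighted PDFs vanish for $\tau<2D$. For $\tau\ge2D$, with all $I_c$ and $J_c$ evaluated at $x=\tau-D$,*

$$
\begin{aligned}
q_{\mathcal A}(\tau)&=\alpha e^{-\alpha x}(J_\alpha-J_{-\lambda})-\alpha e^{-\mu x}(J_\mu-J_0),\\
q_{\mathcal B}(\tau)&=\alpha\mu\,\big(e^{-\alpha x}I_{-\lambda}-e^{-\mu x}I_0\big),\\
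q_{\mathcal C}(\tau)&=e^{-\mu x}\big(\alpha J_\mu-\mu J_\alpha+\lambda J_0\big),\\
q_{\mathcal D}(\tau)&=\lambda\mu\,e^{-\mu x}(I_\alpha-I_0).
\end{aligned} \tag{7}
$$

*The probabilities of the cases are*

$$
\begin{aligned}
p(\mathcal B)&=\frac{\lambda(1-\lambda D)}{\alpha e^{\mu D}+\lambda}, &
p(\mathcal A)&=\frac\lambda\mu-p(\mathcal B),\\
p(\mathcal D)&=1-\lambda D-p(\mathcal B), &
p(\mathcal C)&=\lambda D-p(\mathcal A).
\end{aligned}
$$

*Proof.* Fix a row of Theorem 1. Let $f$ be the PDF of $T_1$ multiplied by the probability of the row, and let $G$ be the CDF of $Y_2$. Since $E_a+E_b$ has PDF $ab(e^{-at}-e^{-bt})/(b-a)$ for $a\ne b$, these functions are:

| Event | $f(t)$ | $G(v)$ |
|---|---|---|
| $\Omega_1>0$ | $\alpha(e^{-\alpha t}-e^{-\mu t})$ | $1-e^{-\mu v}$ |
| $\Omega_1\le0$ | $\alpha e^{-\mu t}$ | $(\alpha-\mu e^{-\lambda v}+\lambda e^{-\mu v})/\alpha$ |

By independence, $\max(Y_2,T_2)$ has law $G\,dF+F\,dG$. The first term corresponds to $\Omega_2>0$ and the second to $\Omega_2\le0$. By (2), the two weighted PDFs belonging to the row are

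$$
\int_{[0,x]}f(x-v)\,G(v)\,dF(v)
\qquad\text{and}\qquad
\int_0^x f(x-v)\,G'(v)\,F(v)\,dv. \tag{8}
$$

Multiplying out the exponentials gives (7).

Finally, $p(\mathcal B)=(\lambda/\mu)\Pr(E_\mu\ge T_2)=(\lambda/\mu)\phi(\mu)$. The other probabilities follow from $\Pr(\Omega_1>0)=\lambda/\mu$ and $\Pr(\Omega_2\le0)=\phi(\lambda)=1-\lambda D$. ∎

**Corollary 2.1.** *In the same setting and notation, the CDF of the PAoI for $\tau\ge2D$ is*

$$
P_\Delta(\tau)=\alpha e^{-\alpha x}(I_\alpha-I_{-\lambda})-\mu e^{-\mu x}(I_\alpha-I_0).
$$

*Proof.* The maximum has CDF $GF$, so each row contributes $\int_0^x f(x-v)G(v)F(v)\,dv$. The total is $q_{\mathcal A}+q_{\mathcal C}$ with each $J_c$ replaced by $I_c$. ∎

## V. PAoI distribution for the M/M/1 – M/M/1 tandem

Now let $S_2\sim E_{\mu_2}$, and put $\gamma=\mu_1+\alpha_2=\mu_2+\alpha_1$.

### A. The distribution for all stable rates

**Theorem 3.** *Consider the $M/M/1$ – $M/M/1$ tandem in steady state, with $\lambda<\min(\mu_1,\mu_2)$. Case $\mathcal D$ splits into two events $\mathcal D_1,\mathcal D_2$ such that the following holds. Each event in Table II has the probability shown, and given that event, $\Delta$ is a sum of five independent exponential variables with the rates shown.*

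**Table II. The five components of the PAoI.**

| Event | Probability | Rates |
|---|---|---|
| $\mathcal A$ | $\dfrac{\lambda}{\mu_1}\cdot\dfrac{\mu_1}{\gamma}$ | $\mu_1,\ \alpha_1,\ \gamma,\ \alpha_2,\ \mu_2$ |
| $\mathcal B$ | $\dfrac{\lambda}{\mu_1}\cdot\dfrac{\alpha_2}{\gamma}$ | $\mu_1,\ \alpha_1,\ \gamma,\ \mu_1,\ \mu_2$ |
| $\mathcal C$ | $\dfrac{\alpha_1}{\mu_1}\cdot\dfrac{\lambda}{\mu_2}\cdot\dfrac{\mu_1}{\gamma}$ | $\mu_1,\ \mu_2,\ \gamma,\ \alpha_2,\ \mu_2$ |
| $\mathcal D_1$ | $\dfrac{\alpha_1}{\mu_1}\cdot\dfrac{\lambda}{\mu_2}\cdot\dfrac{\alpha_2}{\gamma}$ | $\mu_1,\ \mu_2,\ \gamma,\ \mu_1,\ \mu_2$ |
| $\mathcal D_2$ | $\dfrac{\alpha_1}{\mu_1}\cdot\dfrac{\alpha_2}{\mu_2}$ | $\mu_1,\ \mu_2,\ \lambda,\ \mu_1,\ \mu_2$ |

*Proof.* Theorem 1 shows that a Poisson-fed exponential server of rate $\mu_1$ has system time $E_{\alpha_1}$. With $\mu_2$ in place of $\mu_1$, this identifies $F$, so $T_2\sim E_{\alpha_2}$. In (2), the terms $T_1$ and $S_2$ are already sums of exponentials in each row of Theorem 1. It remains to split the maximum.

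Given $\Omega_1>0$, the maximum is that of independent $S_1\sim E_{\mu_1}$ and $T_2\sim E_{\alpha_2}$. A maximum is the minimum plus the absolute difference, so Lemma 1 gives

$$
\max(E_{\mu_1},E_{\alpha_2})\sim
\begin{cases}
E_\gamma+E_{\alpha_2} & \text{if the second is larger (probability } \mu_1/\gamma),\\
E_\gamma+E_{\mu_1} & \text{otherwise (probability } \alpha_2/\gamma).
\end{cases} \tag{9}
$$

The two alternatives are $\Omega_2>0$ and $\Omega_2\le0$. This proves rows $\mathcal A$ and $\mathcal B$.

Given $\Omega_1\le0$, we have $Y_2=Z+S_1$ with $Z=-\Omega_1\sim E_\lambda$, and

$$
\max(Y_2,T_2)=\min(Z,T_2)+\max\big([Z-T_2]^++S_1,\ [T_2-Z]^+\big).
$$

By Lemma 1, the first term is $E_{\mu_2}$ and is independent of $(T_2-Z,\,S_1)$. This pair determines both the second term and $\Omega_2$. There are two possibilities.

- With probability $\lambda/\mu_2$ we have $T_2>Z$. The second term is then $\max(E_{\mu_1},E_{\alpha_2})$, and (9) gives rows $\mathcal C$ and $\mathcal D_1$.
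- With probability $\alpha_2/\mu_2$ we have $T_2\le Z$. The second term is then $E_\lambda+E_{\mu_1}$ and $\Omega_2\le0$, which gives row $\mathcal D_2$. ∎

**Corollary 3.1.** *In the same setting, let $\kappa=\lambda\mu_1\mu_2\alpha_1\alpha_2$. For $\tau\ge0$, a row $\mathcal X$ of Table II with rates $c_1,\dots,c_5$ has weighted PDF*

$$
q_{\mathcal X}(\tau)=\kappa\sum_{a}\ \operatorname*{Res}_{s=-a}\ \frac{e^{s\tau}}{(s+c_1)\cdots(s+c_5)}, \tag{10}
$$

*where $a$ runs over the distinct rates of the row. Also, $q_{\mathcal D}=q_{\mathcal D_1}+q_{\mathcal D_2}$.*

*Proof.* In every row, the probability times the product of the rates equals $\kappa$. So $q_{\mathcal X}$ has Laplace transform $\kappa/\prod_k(s+c_k)$, and (10) is its inversion by partial fractions. ∎

This completes the derivation for both tandems. The next two subsections write out (10) for comparison with [1].

### B. PAoI with distinct service rates

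In (10), a rate $a$ that occurs once contributes $\kappa e^{-a\tau}/\prod_{c_k\ne a}(c_k-a)$. A rate that occurs twice contributes the same expression multiplied by $\tau-\sum_{c_k\ne a}(c_k-a)^{-1}$. For $\delta=\mu_2-\mu_1\notin\{0,\lambda,-\lambda\}$, this gives

$$
\begin{aligned}
q_{\mathcal A}(\tau)={}&\lambda e^{-\gamma\tau}
+\frac{\mu_1\alpha_2\,(\alpha_1e^{-\alpha_1\tau}-\mu_2e^{-\mu_2\tau})}{\delta(\lambda+\delta)}
-\frac{\mu_2\alpha_1\,(\alpha_2e^{-\alpha_2\tau}-\mu_1e^{-\mu_1\tau})}{\delta(\lambda-\delta)},\\[1ex]
q_{\mathcal B}(\tau)={}&\frac{\lambda\mu_1}{\alpha_2}(e^{-\gamma\tau}-e^{-\mu_1\tau})
+\frac{\mu_1\alpha_1\alpha_2}{\lambda(\lambda+\delta)}(e^{-\alpha_1\tau}-e^{-\mu_1\tau})\\
&-\frac{\lambda\mu_1\mu_2\alpha_2}{\delta^2(\lambda+\delta)}(e^{-\mu_2\tau}-e^{-\mu_1\tau})
-\frac{\mu_1\mu_2\alpha_1}{\delta}\,\tau e^{-\mu_1\tau},\\[1ex]
q_{\mathcal D}(\tau)={}&\lambda\mu_1\mu_2\left(\frac{e^{-\lambda\tau}(1-e^{-\alpha_1\tau})(1-e^{-\alpha_2\tau})}{\alpha_1\alpha_2}
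-\frac{\tau\,(e^{-\mu_1\tau}-e^{-\mu_2\tau})}{\delta}\right).
\end{aligned}
$$

In $q_{\mathcal B}$, the terms have been grouped using $q_{\mathcal B}(0)=0$. By Table II, $q_{\mathcal C}$ is $q_{\mathcal B}$ with the indices 1 and 2 exchanged, which also replaces $\delta$ by $-\delta$. For $\delta=\pm\lambda$, formula (10) applies as it stands.

### C. PAoI with equal service rates

For $\mu_1=\mu_2=\mu$ and $\alpha=\mu-\lambda$, formula (10) reads

$$
\begin{aligned}
q_{\mathcal A}(\tau)&=\lambda e^{-(\mu+\alpha)\tau}
+\frac{\mu\alpha^2}{\lambda}\Big(\tau-\frac2\lambda-\frac1\mu\Big)e^{-\alpha\tau}
+\frac{\mu^2\alpha}{\lambda}\Big(\tau+\frac2\lambda-\frac1\alpha\Big)e^{-\mu\tau},\\[1ex]
q_{\mathcal B}(\tau)=q_{\mathcal C}(\tau)&=\mu e^{-\mu\tau}\left(\frac{\alpha^2(e^{\lambda\tau}-1)}{\lambda^2}
-\frac{\lambda(1-e^{-\alpha\tau})}{\alpha}
-\frac{\mu(\alpha-\lambda)\tau}{\lambda}-\frac{\mu\alpha\tau^2}{2}\right),\\[1ex]
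q_{\mathcal D}(\tau)&=\frac{\lambda\mu^2}{\alpha^2}\,e^{-\mu\tau}\big(2\cosh(\alpha\tau)-2-\alpha^2\tau^2\big).
\end{aligned}
$$

## VI. Comparison with earlier results

Equation numbers and misprints below refer to the arXiv version of [1].

### A. M/M/1 – M/D/1 tandem

After a change of variable, the four integrands in (8) are those reached separately in [1, eqs. (18), (22), (25), (30)]. Some of the expansions printed there contain slips, and (6)–(7) should be used in their place. For example, the second line of [1, eq. (22)] gives its two integrals the same exponential prefactor, which would make the PDF negative.

### B. M/M/1 – M/M/1 tandem

Our case probabilities and weighted PAoI PDFs agree with those of [1] after four corrections to the latter:

1. The probability $p(\mathcal C)$ needs a factor $\alpha_1$, without which it is not dimensionless. The probability $p(\mathcal D)=\alpha_1/\mu_1-p(\mathcal C)$ changes accordingly, also for equal rates.
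2. In the last term of the general PDF for case $\mathcal A$, the factor $\alpha_1\mu_1\mu_2$ should be $\alpha_1\mu_1\alpha_2$.
3. In the general PDF for case $\mathcal D$, the middle term should be $-(e^{-\mu_1\tau}+e^{-\mu_2\tau})/(\alpha_1\alpha_2)$. The PDF then vanishes at $\tau=0$.
4. In the equal-rate PDF for case $\mathcal B$, the term $(\alpha-\lambda)\tau$ needs a factor 2.

Table II also contains the conditional laws of the system time $\Delta-Y_1$, which [1] computes along the way. In the proof of Theorem 3, $Y_1=M+[-\Omega_1]^+$ consists of the first summand in rows $\mathcal A$ and $\mathcal B$, the first two in rows $\mathcal C$ and $\mathcal D_1$, and the first three in row $\mathcal D_2$. The remaining summands form the system time.

Finally, [1] observes numerically that exchanging the two service rates has a negligible effect. Table II shows that the law of the PAoI does not change at all, since the exchange swaps rows $\mathcal B$ and $\mathcal C$ and fixes the others. This agrees with Weber's interchangeability theorem [15].

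## VII. Conclusions and future work

We derived the steady-state PAoI distributions of the two stable FCFS tandems of [1] from one decomposition. Given whether the new packet waits at the first node, the four variables in $\Delta=T_1+\max(Y_2,T_2)+S_2$ are independent. Constant service at the second node then requires a single convolution, and exponential service requires two more uses of Lemma 1.

Theorem 1 holds for any service law at the second node with load below 1, so it can be applied to other models of computation time. Its proof does use Poisson arrivals and an exponential first server. It would be interesting to find a similar decomposition when several sources share the first link.
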